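# Posterior predictive checks of log-concave models for low-rank matrices

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies whether a log-concave prior can pass a posterior predictive check on noisy low-rank data. For an $N\times N$ matrix of rank $r=o(N)$ observed in Gaussian noise, we consider the probability that a replica has leading singular values at least as large as those of the data, and a residual that is no larger. We determine the largest value of this probability over all orthogonally invariant log-concave priors and their mixtures, including priors chosen after seeing the data. For strong signals it is
$$\exp\Big[-\Big\{\tfrac38(\pi^4/18)^{1/3}+o(1)\Big\}r^{2/3}N^{4/3}\Big].$$
Thus every such model fails the check. The nuclear-norm prior attains the optimal exponent, constant included, but with a threshold far above the one used for denoising. Dropping invariance does not change the order of the exponent in the worst case. The proofs rest on a sharp trade-off between shrinkage of the signal and residual noise. We apply it to find the smallest ball around the true matrix on which these posteriors can concentrate, and we also give a non-asymptotic bound for the checkerboard experiment of Pereyra (2016).

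## 1 Introduction

Log-concave priors are a default choice in high-dimensional inverse problems because they keep both optimisation and simulation tractable. Proximal Markov chain Monte Carlo (Pereyra 2016) extended Langevin simulation to the non-smooth members of this class, and so made it practical to ask whether such models describe the data. The standard tool for this is the posterior predictive check, which compares the observation with replicas simulated from the fitted model (Gelman et al. 1996).

Pereyra (2016, Section 4.2) carried out a graphical check of the nuclear-norm prior. The replicas of a noisy rank-two image looked like the data, and he suggested predictive p-values as a further step. Cordero Encinar et al. (2024) perform a similar graphical check for matrix completion. The usual argument for this prior is that the nuclear norm is the convex envelope of the rank on the operator-norm ball (Fazel 2002). That argument concerns optimisation, and it leaves two questions open. Does the model pass a quantitative check? If not, would another log-concave prior do better?

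The closest earlier results treat particular families of priors. Castillo et al. (2015) show that the posterior under a Laplace prior is too spread out at the tuning that suits the Lasso, and Bhattacharya et al. (2016) obtain related bounds for other shrinkage priors. Gribonval et al. (2012) show that Laplace vectors are not compressible. Dalalyan et al. (2018) recover good rates for Laplace and nuclear-norm priors by lowering the temperature of the posterior. Segert and Wycoff (2025) describe the singular values of the nuclear-norm prior and place a hyperprior on its scale. The conflict between shrinkage and posterior spread is already present in Castillo et al. (2015). To our knowledge, however, it has not been quantified over all invariant log-concave priors, and no optimal prior has been identified.

In this paper we answer both questions. Our main result, Theorem 3.2, gives the exact exponent of the best p-value over a class containing every orthogonally invariant log-concave prior and every mixture of such priors. It also shows that a nuclear-norm prior attains this exponent. The upper bound uses a change of variables that lowers the large singular values and raises the small ones. No prior in the class can penalise this move, while the repulsion between singular values rewards it at a computable rate. Changes of variables are a standard device for eigenvalue densities (Johansson 1998), and the lattice inequality that we combine with them is the one behind the FKG inequality (Karlin and Rinott 1980).

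Section 2 defines the check and collects facts about singular values. Section 3 proves the trade-off and the main result, and then treats priors without invariance. Section 4 gives applications to posterior concentration and to the checkerboard experiment. Section 5 discusses the scope of the results.

## 2 Definitions and notations

### 2.1 Low-rank models and predictive checks

For $x\in\mathbb R^{N\times N}$, let $s(x)$ be the vector of singular values $s_1(x)\ge\dots\ge s_N(x)$. We write $\|x\|$, $\|x\|_{op}$ and $\|x\|_*$ for the Frobenius, operator and nuclear norms, and set
$$\|x\|_{(k)}^2=\sum_{i\le k}s_i(x)^2,\qquad T(x)=\sum_{i>r}s_i(x)^2 .$$

We observe $y=x_0+\sigma w$, where $x_0$ has rank at most $r$, the entries of $w$ are independent standard Gaussians, and $\sigma$ is known. We rescale so that $\sigma=1$, and abbreviate $y_i=s_i(y)$. Given a prior density $\varpi$, the matrix $X$ denotes a draw from the posterior
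$$\Pi(dx\mid y)\propto\varpi(x)e^{-\|x-y\|^2/2}dx.$$
The nuclear-norm prior is $\varpi(x)\propto e^{-b\|x\|_*}$. In the notation of Pereyra (2016), $b=\alpha\sigma$.

**Definition 2.1. Class of priors $\mathcal S$.** A possibly improper density $\varpi$ with a proper posterior belongs to $\mathcal S$ if $\varpi(\tilde x)\ge\varpi(x)$ whenever
$$\sum_{i\le k}s_i(\tilde x)\le\sum_{i\le k}s_i(x)\quad\text{for all }k.\tag{1}$$

Condition (1) places $\tilde x$ in the convex hull of the matrices $OxO'$ with $O,O'$ orthogonal (Marshall et al. 2011). Hence $\mathcal S$ contains every log-concave density that is invariant under $x\mapsto OxO'$. Since $\mathcal S$ is closed under mixing, it also contains hierarchical versions of these priors.

**Definition 2.2. Predictive p-value.** A replica is $y^{rep}=X+W$, where $W$ is an independent standard Gaussian matrix. Let
$$\mathcal E=\{z:\ s_i(z)\ge y_i\text{ for all }i\le r,\ \ T(z)\le T(y)\},\qquad q(x)=\mathbb P(x+W\in\mathcal E).$$
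The p-value $p_\varpi(y)=\mathbb E\{q(X)\mid y\}$ is the probability that a replica looks at least as clearly low-rank as the data. We write $p_b(y)$ for the nuclear-norm prior.

**Definition 2.3. Scales and typical data.** We let $N\to\infty$ with $1\le r=o(N)$, and put
$$\zeta=\frac{\pi^2}{6},\qquad \omega=(r/N)^{1/3},\qquad b_0=N^{2/3}r^{-1/6},\qquad b_1=(N^3/r)^{1/4},$$
$$B=\omega N^2=N^3/b_0^2,\qquad \Lambda=\omega B=rb_0^2=r^{2/3}N^{4/3}.$$
Note that $\Lambda=B^2/N^2$ and $rN=\omega\Lambda$. The data are *typical* if $\|w\|_{op}\le3\sqrt N$ and $\big|\|w\|^2-N^2\big|\le\Lambda/2$.

The data are typical with probability tending to one. Weyl's inequalities give $\|w\|^2-2r\|w\|_{op}^2\le T(y)\le\|w\|^2$. Hence, for large $N$, typical data satisfy
$$|y_i-s_i(x_0)|\le3\sqrt N\quad\text{for all }i,\qquad |T(y)-N^2|\le\Lambda.\tag{2}$$

Throughout Sections 3.1–3.3 and 4.1 the data are typical and $N$ is large. Constants $c,C$ may depend on fixed parameters $\varepsilon,K,L$. All error terms are uniform in the data, in the prior and in $b$ within the stated range. In particular, the prior may depend on $x_0$ and $y$.

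### 2.2 Singular values

On $\mathbb W=\{s_1>\dots>s_N\ge0\}$ define
$$V(s)=\sum_{i<j}\log(s_i^2-s_j^2),\qquad F_b(s)=V(s)-b\sum_is_i .$$
We shall use the following properties.

1. *Matrix inequalities:* $T(x)$ is the squared distance from $x$ to the matrices of rank at most $r$. Also $\langle x,z\rangle\le\sum_is_i(x)s_i(z)$ (von Neumann), and $\|\mathrm{diag}\{s(x)-s(z)\}\|_{(k)}\le\|x-z\|_{(k)}$ for all $k$ (Mirsky).

2. *Concentration:* Consider a density that is log-concave relative to a standard Gaussian, such as the posterior under a log-concave prior. Every 1-Lipschitz $f$ satisfies $\mathrm{Var}f\le1$ and $\mathbb P(f\ge\mathbb Ef+t)\le e^{-t^2/2}$. In addition, $\mathbb E\|W\|_{op}\le2\sqrt N$.

3. *Posterior density:* For $\varpi\in\mathcal S$, the density of $s(X)$ on $\mathbb W$ is
$$f(s)\propto\varpi(\mathrm{diag}\,s)\exp\{V(s)+\Psi(s)-\|s\|^2/2\},$$
where $\Psi(s)=\log\mathbb E\,e^{\langle y,O\,\mathrm{diag}(s)O'\rangle}$ for independent Haar matrices $O,O'$. On $[0,\infty)^N$ we have $0\le\partial_i\Psi\le y_1$. Moreover, $\Psi(s-h)\ge\Psi(s)-\sum_ih_iy_i$ if $h_1\ge\dots\ge h_N\ge0$.

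4. *Lattice property:* $F_b$ is strictly concave, and $F_b(s\vee t)+F_b(s\wedge t)\ge F_b(s)+F_b(t)$. Its maximiser $\xi$ satisfies
$$F_b\{s+\kappa(\xi-s)_+\}\ge F_b(s),\qquad s\in\mathbb W,\quad 0\le\kappa\le1.\tag{3}$$

5. *Size of the maximiser:* $\xi_1\le\pi N/b$ and $\|\xi\|^2=\{\zeta+o(1)\}N^3/b^2$.

6. *Data below the threshold:* If $\|y\|_{op}\le\rho<b$, the nuclear-norm posterior satisfies $\mathbb E\|X\|\le\{1+o(1)\}\sqrt{\zeta N^3}/(b-\rho)$.

Properties 1 and 2 are classical (Bhatia 1997; Ledoux 2001; Davidson and Szarek 2001). The density in Property 3 comes from the Jacobian of the singular value decomposition (Anderson et al. 2010, Proposition 4.1.3). The function $\Psi$ is convex and even in each coordinate, so $\partial_i\Psi\ge0$. The other two bounds follow from von Neumann's inequality.

For Property 4, differentiation gives
$$-v^T\nabla^2V(s)v=\sum_{i<j}\Big\{\frac{(v_i-v_j)^2}{(s_i-s_j)^2}+\frac{(v_i+v_j)^2}{(s_i+s_j)^2}\Big\}\ge\frac{N-1}{2s_1^2}\|v\|^2.\tag{4}$$
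Pair by pair, and in squared variables, the lattice inequality reduces to
$$(a-c')(a'-c)-(a-c)(a'-c')=(a-a')(c'-c)\ge0\quad\text{for }a\ge a'>c'\ge c.$$
Since $F_b(\xi)\ge F_b(s\wedge\xi)$, it follows that $F_b(s\vee\xi)\ge F_b(s)$. Concavity then gives (3).

For Property 5, the points $z_i=\{b\xi_i/(N-1)\}^2$ maximise $\prod_{i<j}|z_i-z_j|e^{-\sqrt{z_i}-\sqrt{z_j}}$ on $[0,\infty)^N$, so they are weighted Fekete points. We use the following consequence of Saff and Totik (1997, Theorems I.3.3, III.1.2 and III.1.3). Let $\mu$ be a compactly supported probability measure of finite logarithmic energy. Suppose that $\int\log|z-t|\,\mu(dt)-\sqrt z$ attains its maximum over $[0,\infty)$ exactly on the support of $\mu$. Then the $z_i$ lie in that support, and their empirical law converges weakly to $\mu$.

Take for $\mu$ the law of $(\tau\cos\theta)^2$, with $\tau,\theta$ independent and uniform on $[0,\pi]$. This is a squared Ullman law. The formula for the potential of the arcsine law gives
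$$\frac{d}{ds}\int\log|s^2-t|\,\mu(dt)=\frac1\pi\int_0^{\min(s,\pi)}\frac{2\,d\tau}{\sqrt{s^2-\tau^2}},$$
which equals 1 for $0<s\le\pi$ and is less than 1 for $s>\pi$. So the criterion applies. The support of $\mu$ is $[0,\pi^2]$ and its mean is $\pi^2/6$, which proves Property 5.

Finally, in Property 6 the density of $s(X)$ is proportional to $e^{F_{b-\rho}}$ times a function that is non-increasing in each coordinate. Under a density whose logarithm satisfies the lattice inequality, increasing functions are positively correlated (Karlin and Rinott 1980). It therefore suffices to bound $\mathbb E\|s\|$ under the density proportional to $e^{F_{b-\rho}}$. Let $\xi$ be its mode and $D(s)=F_{b-\rho}(\xi)-F_{b-\rho}(s)$. By (4), $D(s)\ge(N-1)/16$ when $\|s-\xi\|=\xi_1$. Convexity then gives, on all of $\mathbb W$,
$$\|s-\xi\|\le\xi_1\{1+16D(s)/(N-1)\}.$$
Every log-concave density on $\mathbb R^N$ satisfies $\mathbb ED\le N$ (Bobkov and Madiman 2011). Thus $\mathbb E\|s\|\le\|\xi\|+C\xi_1$, and Property 5 completes the proof.

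## 3 Predictive checks of log-concave priors

### 3.1 Shrinkage and residual noise

We first show that a posterior draw can have a small residual only if its leading singular values are strongly shrunk. We work in the range
$$b_0/K\le b\le Kb_1,\tag{5}$$
in which $N/b^2\to0$, $rb^2/N^2\to0$ and $rb^2\ge\Lambda/K^2$.

**Theorem 3.1.** *Fix $\varepsilon\in(0,1/2]$ and assume (5). Let $h:[0,\infty)\to[0,b]$ be non-decreasing, $(1-\varepsilon)$-Lipschitz and zero on $[0,\varepsilon b]$. Put*
$$G(s)=\sum_{i\le r}h(s_i)\{b-y_i+s_i-h(s_i)/2\}.$$
*Then, for every $\varpi\in\mathcal S$,*
$$\mathbb E\Big[e^{G\{s(X)\}}\,\mathbf 1\{T(X)\le(1-\varepsilon)\zeta N^3/b^2\}\ \Big|\ y\Big]\le e^{o(rb^2)}.$$

*Proof.* Let $A$ be the set of $s\in\mathbb W$ with $\sum_{i>r}s_i^2\le(1-\varepsilon)\zeta N^3/b^2$. We construct an injective map on $A$ that multiplies posterior mass by at least $e^{G-o(rb^2)}$.

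Let $\xi$ maximise $F_b$, so that $\xi_1\le\pi N/b\le\varepsilon b/2$. For $s\in A$ put
$$h_i=h(s_i),\qquad H=\sum_ih_i,\qquad v=(\xi-s)_+,\qquad \Gamma=\sum_iv_i .$$
Let $k$ be the number of coordinates of $s$ above $\varepsilon b/2$. Then $k\le r+CN^3/b^4\le C\omega^2N$, and therefore
$$k^2=o(rb^2),\qquad H\le kb\le rb+CN^3/b^3=o(N^2/b).$$
By Property 5,
$$2\xi_1\Gamma\ge\sum_{i>r}(\xi_i^2-s_i^2)\ge\{\varepsilon\zeta-o(1)\}N^3/b^2,$$
so $\Gamma\ge cN^2/b$. Hence $\kappa=H/\Gamma\le1/2$. Define
$$u=s+\kappa v,\qquad \Theta(s)_i=\varphi(u_i),\qquad\text{where }\varphi(t)=t-h(t).$$
Both steps preserve $\mathbb W$, because $u=(1-\kappa)s+\kappa(s\vee\xi)$ and $\varphi'\ge\varepsilon$. The first step moves only coordinates below $\xi_1$ and keeps them below $\xi_1$. Thus $h(u_i)=h_i$.

*Injectivity and Jacobian.* From $\Theta(s)$ we recover $u$, and hence $H$. The vector $(\xi-u)_+=(1-\kappa)v$ has sum $\Gamma-H$. This determines $\Gamma$, $\kappa$, $v$ and finally $s$.

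The map is locally Lipschitz. The first step fixes the coordinates with $v_i=0$, and $H$ does not depend on the others. On those others its derivative is $(1-\kappa)I+\kappa v\mathbf 1^T/\Gamma$, whose eigenvalues are $1-\kappa$ and $1$. The Jacobian of $\Theta$ therefore satisfies $J_\Theta\ge(\varepsilon/2)^N$ almost everywhere.

*The prior.* The coordinates that decrease precede those that increase, and the sum is unchanged. So (1) holds, and the prior density does not decrease.

*The repulsion.* By (3), $V(u)\ge V(s)+bH$. In the second step, each pair $i<j\le k$ satisfies $\varphi(u_i)\pm\varphi(u_j)\ge\varepsilon(u_i\pm u_j)$. For $i\le k<j$ with $h_i>0$, we have $\varphi(u_i)\ge\varepsilon b$ and $u_j\le\varepsilon b/2$, so this pair's term in $V$ decreases by at most $4h_i/(\varepsilon b)$. All other pairs are unchanged. Hence
$$V\{\Theta(s)\}\ge V(s)+bH-4NH/(\varepsilon b)-k^2\log(1/\varepsilon).$$

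*The likelihood.* The $h_i$ are non-increasing in $i$, so Property 3 gives
$$\Psi\{\Theta(s)\}\ge\Psi(u)-\sum_ih_iy_i\ge\Psi(s)-\sum_ih_iy_i .$$
Also,
$$\tfrac12\|s\|^2-\tfrac12\|\Theta(s)\|^2\ge\sum_ih_i(s_i-h_i/2)-\xi_1H.$$

Combining these bounds, we obtain
$$f\{\Theta(s)\}J_\Theta(s)\ge f(s)\exp\Big\{\sum_ih_i\Big(b-\frac{CN}{b}-y_i+s_i-\frac{h_i}2\Big)-o(rb^2)\Big\}.$$
The terms with $i>r$ are non-negative, since $y_i\le3\sqrt N=o(b)$ and $h_i\le s_i$. The terms with $i\le r$ sum to $G(s)-O(rN)$. By the change-of-variables formula, the integral of the left side over $A$ is $\int_{\Theta(A)}f\le1$. ∎

The result is easiest to read in terms of the mean shrinkage
$$\Delta(x)=\frac1r\sum_{i\le r}\{y_i-s_i(x)\}.$$

**Corollary 3.1.** *Fix $\varepsilon\in(0,1/4)$. Assume (5) and $b\le y_r$. For every $\varpi\in\mathcal S$,*
$$\Pi\{\Delta(X)\le(1-4\varepsilon)b,\ \ T(X)\le(1-\varepsilon)\zeta N^3/b^2\mid y\}\le e^{-\{\varepsilon^2-o(1)\}rb^2}.$$

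To see this, take $h(t)=\min\{(t-\varepsilon b)_+/2,\ \varepsilon b\}$. The $i$th term of $G$ is at least $h(s_i)\{(1-3\varepsilon)b-y_i+s_i\}$. If the expression in braces is positive, then $s_i>3\varepsilon b$ and $h(s_i)=\varepsilon b$. Otherwise we use $h(s_i)\le\varepsilon b$. Thus $G\ge\varepsilon rb\{(1-3\varepsilon)b-\Delta\}$, which is at least $\varepsilon^2rb^2$ on the event in question.

### 3.2 Replicas and the nuclear-norm posterior

Two further estimates are needed. By invariance we may choose bases in which $y=\mathrm{diag}(y_1,\dots,y_N)$. Write $x=x'+x''$, where $x''$ is the lower-right block of size $N-r$ and $x'$ consists of the first $r$ rows and columns. The matrices $x'$ have rank at most $2r$ and form a space of dimension $d\le2rN$.

**Lemma 3.1.** *(i) For all $x$,*
$$q(x)\le e^{o(\Lambda)}\Big[\exp\Big\{-\frac12\sum_{i\le r}(y_i-s_i(x))_+^2-\frac{T(x)^2}{4N^2}\Big\}+e^{-\Lambda}\Big].$$
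*(ii) If $\|x'-y'\|^2\le K\Lambda$ and $\|x''\|^2\le KB$, then*
$$q(x)\ge\exp\Big\{-\frac12\|x'-y'\|^2-\frac{\|x''\|^4}{4N^2}-o(\Lambda)\Big\}.$$

*Proof.* (i) Let $\bar x$ be $x$ minus its best rank-$r$ approximation. Outside an event of probability at most $e^{-\Lambda}$, Property 2 gives
$$\|W\|_{(2r)}\le2\sqrt\Lambda,\qquad\langle\bar x,W\rangle\ge-2\sqrt\Lambda\,\|\bar x\|.$$
Let $P$ project onto the $r$ leading left singular vectors of $x+W$, and put $\rho=\|(I-P)x\|\ge\|\bar x\|$. The matrix $(I-P)x-\bar x$ has rank at most $2r$ and norm at most $2\rho$. Consequently
$$T(x+W)=\|(I-P)(x+W)\|^2\ge\rho^2-12\rho\sqrt\Lambda+\|W\|^2-4\Lambda .$$
Now $12\rho\sqrt\Lambda\le\sqrt\omega\,\rho^2+36\sqrt\omega\,B$. By (2) and Mirsky's inequality, $x+W\in\mathcal E$ then forces both
$$\|W\|^2\le N^2-D\quad\text{and}\quad\|W\|_{(r)}\ge a,$$
where $D=(1-\sqrt\omega)T(x)-41\sqrt\omega B$ and $a^2=\sum_{i\le r}(y_i-s_i(x))_+^2$.

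For $t\ge0$, tilting the law of $W$ by $e^{-t\|W\|^2/2}$ bounds the probability of these two inequalities by
$$e^{t(N^2-D)/2}(1+t)^{-N^2/2}\,\mathbb P\big(\|W\|_{(r)}\ge a\sqrt{1+t}\big).$$
Bound the last factor by its value at $t=0$, and optimise the others over $t$. The result is at most
$$\exp\{-D_+^2/(4N^2)-(a-2\sqrt{rN})_+^2/2\}.$$
If $a\le2\sqrt\Lambda$ and $T(x)\le3B$, this exponent is within $o(\Lambda)$ of the stated one. Otherwise it is at most $-\Lambda$.

(ii) Put $\eta=(\|x''\|^2+2\Lambda)/N^2=o(1)$, and let $I_r$ be the diagonal matrix with $r$ leading ones. Let $Q$ be the law of
$$Z=y'+3\sqrt N\,I_r+x''+\sqrt{1-\eta}\,W .$$
The upper-left block shows that $s_i(Z)\ge y_i+3\sqrt N-\|W\|_{op}$ for $i\le r$. Also $T(Z)\le\|x''+\sqrt{1-\eta}\,W\|^2$, and the right side has mean $N^2-2\Lambda$ and standard deviation $O(N)$. Hence $Q(\mathcal E)\to1$.

The relative entropy of $Q$ with respect to the law of $x+W$ is
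$$\begin{aligned}\mathrm{KL}&=\tfrac12\|y'+3\sqrt NI_r-x'\|^2-\tfrac12N^2\{\eta+\log(1-\eta)\}\\&=\tfrac12\|x'-y'\|^2+\|x''\|^4/(4N^2)+o(\Lambda).\end{aligned}$$
The claim follows from the entropy inequality $Q(\mathcal E)\log\{1/q(x)\}\le\mathrm{KL}+\log2$. ∎

The second estimate says that the nuclear-norm posterior almost factorises. On the space of matrices $x'$ define
$$\Phi(z)=b\sum_{i\le r}|z_{ii}|+\tfrac12\|z-y'\|^2 .$$
Its minimiser $\hat x$ is diagonal, with entries $(y_i-b)_+$. Let $\nu$ be the nuclear-norm posterior density of size $N-r$ for the data $y''$. In the range (5), Property 6 gives
$$\mathbb E_\nu\|x''\|\le\{1+o(1)\}\sqrt{\zeta N^3}/b.\tag{6}$$

**Lemma 3.2.** *Assume (5). The nuclear-norm posterior density $f_b$ satisfies*
$$f_b(x)\le e^{o(rb^2)}e^{-\|x'-\hat x\|^2/2}\,\nu(x'').\tag{7}$$
*If $t=\mathrm{diag}(t_1,\dots,t_r,0,\dots,0)$ with $|t_i-y_i|\le b$, then*
$$f_b(x)\ge e^{\Phi(\hat x)-\Phi(t)-o(rb^2)}\,\nu(x'')\quad\text{whenever }\|x'-t\|\le\sqrt d.\tag{8}$$

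*Proof.* Duality and the triangle inequality give
$$\sum_{i\le r}|x_{ii}|+\|x''\|_*\le\|x\|_*\le\|t\|_*+\sqrt{2r}\,\|x'-t\|+\|x''\|_* .$$
Divide $e^{-b\|x\|_*-\|x-y\|^2/2}$ by the normalising constant of $\nu$. By strong convexity of $\Phi$, the result is at most $e^{-\Phi(\hat x)-\|x'-\hat x\|^2/2}\nu(x'')$. When $\|x'-t\|\le\sqrt d$, it is at least $e^{-\Phi(t)-o(rb^2)}\nu(x'')$, because $b\sqrt{rd}+d=o(rb^2)$.

A ball of radius $\sqrt d$ in $\mathbb R^d$ has volume at least one. Integrating both bounds, with $t=\hat x$ in the second, shows that the total mass is $e^{-\Phi(\hat x)+o(rb^2)}$. This proves (7) and (8). ∎

### 3.3 The largest possible p-value

For $t\ge0$ define
$$\begin{aligned}\psi_b(t)&=\min_{s\ge0}\{bs+(t-s)^2\}-\min_{s\ge0}\{bs+\tfrac12(t-s)^2\}\\&=\tfrac12t^2-(t-b/2)_+^2+\tfrac12(t-b)_+^2 .\end{aligned}$$
This difference of two Moreau envelopes is non-decreasing in $b$. It is at most $b^2/4$, with equality for $t\ge b$. Put
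$$I(b)=\sum_{i\le r}\psi_b(y_i)+\frac{\zeta^2N^4}{4b^4},\qquad I^*=\inf_{b>0}I(b),$$
and note that $I^*\le I(b_0)\le\Lambda$.

**Theorem 3.2.** *Let $r=o(N)$. Uniformly over typical data,*
$$\sup_{\varpi\in\mathcal S}p_\varpi(y)=e^{-I^*+o(\Lambda)}\qquad\text{and}\qquad\sup_{b>0}p_b(y)=e^{-I^*+o(\Lambda)}.$$

*Proof.* We bound the first supremum from above and the second from below.

*Upper bound.* Take $h(s)=(1-\varepsilon)\min\{(s-\varepsilon b)_+,b/2\}$. We claim that, for $s,t\ge0$,
$$\tfrac12(t-s)_+^2+h(s)\{b-t+s-h(s)/2\}\ge\psi_b(t)-4\varepsilon b^2.\tag{9}$$
If $s-t>b$, then $h(s)\ge b/4$ and the left side is at least $b^2/4$. Otherwise, replacing $h(s)$ by $\min(s,b/2)$ increases the left side by at most $4\varepsilon b^2$. After this replacement there are three cases.

- If $s\ge b/2$, the inequality $\frac12(t-s)_+^2\ge b(t-s)/2-b^2/8$ shows that the left side is at least $b^2/4$.
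- If $s<b/2$ and $s\le t$, it equals $t^2/2+s^2-2s(t-b/2)$. The minimum of this over $s\in[0,b/2]$ is $t^2/2-(t-b/2)_+^2+(t-b)_+^2$.
- If $t<s<b/2$, it is at least $s^2/2\ge t^2/2$.

Each of these bounds is at least $\psi_b(t)$, which proves (9).

Fix $L\ge2$ and a finite grid $b_0/L=\beta_0<\dots<\beta_J=Lb_0$ with successive ratios at most $1+\varepsilon$ and with $J$ independent of $N$. Put $t_j=(1-\varepsilon)\zeta N^3/\beta_j^2$ and $t_{J+1}=0$. We split $\mathbb E\{q(X)\mid y\}$ according to the value of $T(X)$.

By Lemma 3.1(i), the event $T(X)>t_0$ contributes at most $e^{-\Lambda+o(\Lambda)}$. On the event $t_{j+1}<T(X)\le t_j$, apply Lemma 3.1(i), then (9), then Theorem 3.1, with $b=\beta_j$. Apart from a term $e^{-\Lambda+o(\Lambda)}$, the contribution is at most
$$\exp\Big\{-\sum_{i\le r}\psi_{\beta_j}(y_i)-\frac{t_{j+1}^2}{4N^2}+4\varepsilon L^2\Lambda+o(\Lambda)\Big\}.$$
The quantity $t_{j+1}^2/(4N^2)$ falls short of $\zeta^2N^4/(4\beta_j^4)$ by at most $6\varepsilon L^4\Lambda$ if $j<J$, and by at most $\Lambda/L^4$ if $j=J$. Hence
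$$\log p_\varpi(y)\le-I^*+\{10\varepsilon L^4+L^{-4}+o(1)\}\Lambda .$$
Let $N\to\infty$, then $\varepsilon\to0$, and then $L\to\infty$.

*Lower bound.* Let $b\in[b_0/2,Lb_0]$, and take $t_i=(y_i-b/2)_+$ in Lemma 3.2. By (8) and Property 2, the set
$$\{\|x'-t\|\le\sqrt d,\ \ \|x''\|\le\mathbb E_\nu\|x''\|+2\}$$
has posterior probability at least $e^{\Phi(\hat x)-\Phi(t)-o(\Lambda)}$. On this set, (6) and Lemma 3.1(ii) give
$$q(x)\ge\exp\{-\|t-y'\|^2/2-\zeta^2N^4/(4b^4)-o(\Lambda)\}.$$
By the definition of $\psi_b$, we have $\Phi(t)+\|t-y'\|^2/2-\Phi(\hat x)=\sum_{i\le r}\psi_b(y_i)$. Therefore
$$p_b(y)\ge e^{-I(b)-o(\Lambda)}.\tag{10}$$
Finally, $I(b)>\Lambda$ for $b<b_0/2$, and $I(b)\ge I(Lb_0)-\Lambda/L^4$ for $b>Lb_0$. The infimum of $I$ over $[b_0/2,Lb_0]$ is thus within $\Lambda/L^4$ of $I^*$, and $L$ is arbitrary. ∎

For strong signals the optimisation is explicit.

**Corollary 3.2.** *If $y_r\ge2b_0$, then*
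$$-\log\sup_{\varpi\in\mathcal S}p_\varpi(y)\sim\frac38\Big(\frac{\pi^4}{18}\Big)^{1/3}r^{2/3}N^{4/3}.$$
*The nuclear-norm prior attains this exponent with $b=b_*=(\pi^4/18)^{1/6}N^{2/3}r^{-1/6}$.*

Indeed, for $b\le y_r$ we have $I(b)=r(b^2+\zeta^2b_0^6/b^4)/4$, whose minimum is $3rb_*^2/8\approx0.658\Lambda$. For $b>y_r$ we have $I(b)\ge ry_r^2/4\ge\Lambda$. Attainment follows from (10).

Weak signals behave differently. If $y_1\le b_0$, then $b^2(y_i-b/2)_+\le16b_0^3/27<\zeta b_0^3/2$ for every $b$. It follows that $I^*=\frac12\sum_{i\le r}y_i^2$, which is the limit of $I(b)$ as $b\to\infty$. To within $o(\Lambda)$, no prior in $\mathcal S$ then improves on the model that declares the data to be pure noise.

The exponent in Corollary 3.2 is a cost of the prior and not of the check. An invariant prior outside $\mathcal S$, namely the uniform law on the orbit $\{Ox_0O'\}$, has p-value $q\{\mathrm{diag}\,s(x_0)\}$. By (2) and Lemma 3.1(ii), this is $e^{-o(\Lambda)}$.

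### 3.4 Priors without invariance

A general log-concave prior may be concentrated near $x_0$, so it cannot fail for every signal. In the worst case, however, the order of the exponent is unchanged.

**Theorem 3.3.** *Let $r=o(N)$, and for each $N$ let $\varpi$ be a log-concave probability density that does not depend on the data. There is a matrix $x_0$ of rank at most $r$ for which $p_\varpi(y)\le e^{-\Lambda/65}$ with probability tending to one.*

*Proof.* Write $\varpi=e^{-U}$ with $U$ convex and lower semicontinuous. Let $m=\mathbb E(X\mid y)$.

Suppose first that every affine minorant of $U$ has a slope $g$ with $\|g\|_{(r)}^2\le\Lambda$. Then $\|g\|^2\le N\Lambda/r$, so $U$ is finite and $b_0\sqrt N$-Lipschitz. With $v=\mathbb E\|X-m\|^2$, integration by parts gives
$$N^2=\mathbb E\langle\nabla U(X),X-m\rangle+v\le b_0\sqrt{Nv}+v .$$
Hence $v\ge\{1-o(1)\}B$.

Let $\tilde X$ be an independent posterior draw. Property 2 and a net of the unit sphere give $\mathbb E\|X-\tilde X\|_{op}\le C\sqrt N$. By Properties 1 and 2,
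$$2\,\mathbb E\sqrt{T(X)}\ge\mathbb E\|X-\tilde X\|-\mathbb E\|X-\tilde X\|_{(2r)}\ge\sqrt{2v-2}-C\sqrt{rN}.$$
Since $\sqrt T$ is 1-Lipschitz, $T(X)\ge B/4$ except with probability $e^{-cB}$. Lemma 3.1(i) now gives $p_\varpi(y)\le e^{-\Lambda/64+o(\Lambda)}$ for all typical data.

Otherwise, there are a slope $g$ and a matrix $z$ of rank at most $r$ with $\|z\|=1$ and $\langle g,z\rangle>\sqrt\Lambda$. Let $e^{-\phi}$ be the convolution of $\varpi$ with the standard Gaussian density. Then $\phi$ is convex, $\nabla^2\phi\le I$ and $\nabla\phi(y)=y-m$. Also, $\phi$ has a minimiser $y_*$ and an affine minorant of slope $g$.

Fix $N$ and $w$, put $y=tz+w$, and let $t\to\infty$. Write $\gamma=\nabla\phi(y)$ and $\beta=\langle\gamma,z\rangle$. By convexity, $\beta>\sqrt\Lambda$ eventually. Co-coercivity of $\nabla\phi$ gives
$$\|\gamma\|^2\le\langle\gamma,y-y_*\rangle=t\beta+O(\|\gamma\|).$$
Therefore
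$$\mathbb E\|y^{rep}\|^2\le\|y-\gamma\|^2+2N^2\le\|y\|^2-\{1-o(1)\}t\beta .$$
Since $\|y\|\sim t$ and $\|y\|-\|y\|_{(r)}\to0$, we obtain $\mathbb E\|y^{rep}\|\le\|y\|_{(r)}-\sqrt\Lambda/3$ for large $t$.

The event $y^{rep}\in\mathcal E$ implies $\|y^{rep}\|\ge\|y\|_{(r)}$, and $\|X+W\|$ is $\sqrt2$-Lipschitz in $(X,W)$. Property 2 yields $p_\varpi(y)\le e^{-\Lambda/36}$. Take $x_0=tz$, with $t$ so large that this holds for a set of $w$ of probability at least $1-1/N$. ∎

## 4 Applications

### 4.1 Posterior concentration

Corollary 3.1 also determines how closely a posterior can concentrate around the true matrix. Put
$$R^2=2\sqrt\zeta\,rb_1^2=\pi\sqrt{2/3}\;r^{1/2}N^{3/2}.$$

**Theorem 4.1.** *Assume $y_r\ge2b_1$ and fix $\eta\in(0,1)$. Then*
$$\sup_{\varpi\in\mathcal S}\Pi\{\|X-x_0\|\le(1-\eta)R\mid y\}\to0 .$$
*For the nuclear-norm prior with $b=\zeta^{1/4}b_1$,*
$$\Pi\{\|X-x_0\|\le(1+\eta)R\mid y\}\to1 .$$

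*Proof.* The matrix $y'-x_0$ has rank at most $2r$ and operator norm at most $6\sqrt N$. Thus $\|y'-x_0\|^2\le72rN=o(R^2)$, and we may replace $x_0$ by $y'$.

Mirsky's inequality gives $\|X-y'\|^2\ge r\Delta(X)^2+T(X)$. On the smaller ball, the variables $u=|\Delta(X)|/b_1$ and $v=T(X)/(rb_1^2)$ therefore lie in the compact set
$$\{u,v\ge0:\ u^2+v\le2(1-\eta)^2\sqrt\zeta\}.$$
Every point of this set has $u<2$ and $u^2v<\zeta$. It is therefore covered by finitely many sets
$$\{u<(1-4\varepsilon)\beta,\ \ v<(1-\varepsilon)\zeta/\beta^2\}$$
with $0<\beta<2$ and $\varepsilon>0$. By Corollary 3.1 with $b=\beta b_1$, each has vanishing posterior probability.

For the second claim, fix $\varepsilon>0$. By (6), (7) and Property 2, with posterior probability tending to one,
$$\|X'-\hat x\|\le\varepsilon R,\qquad\|X''\|\le\sqrt{\zeta N^3}/b+\varepsilon R .$$
Since $\|\hat x-y'\|^2=rb^2$ and $rb^2+\zeta N^3/b^2=R^2$, the result follows. ∎

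In particular, a credibility region of fixed level that contains $x_0$ has diameter at least $\{1-o(1)\}R$. This exceeds the error of the truncated singular value decomposition $y'$ by a factor of order at least $(N/r)^{1/4}$.

### 4.2 The checkerboard experiment

At the customary tuning $b\asymp\sqrt N$, the misfit can be bounded without asymptotics. Let $P,Q$ be orthogonal projections of rank $M$, and consider the noise-variance estimate $S(z)=\|PzQ\|^2/M^2$. For $u\ge0$, let $\tau_u$ be the positive root of
$$(1+u)\tau^2+b\tau/\sqrt M=1.$$

**Theorem 4.2.** *Under the nuclear-norm prior, for every $y$, we have $\mathbb E\{S(y^{rep})\mid y\}\ge1+\tau_0^2$. For every $t\ge0$, with $u=t/(1+t)$,*
$$\mathbb P\{S(y^{rep})\le S(y)\mid y\}\le\exp\Big[-\frac{M^2}2\big\{\log(1+t)+u\tau_u^2-tS(y)\big\}\Big].$$

*Proof.* Put $Z=PXQ$ and tilt the posterior by $e^{-u\|Z\|^2/2}$. Write $M^2\tau^2=\mathbb E\|Z-\mathbb EZ\|^2$ under the tilted law. The gradient $g$ of the nuclear norm has operator norm at most one, so $\|PgQ\|\le\sqrt M$. Integration by parts against $Z-\mathbb EZ$ gives
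$$M^2\le bM^{3/2}\tau+(1+u)M^2\tau^2,$$
and hence $\tau\ge\tau_u$. Taking $u=0$ proves the first claim.

Since $\tau_u$ decreases in $u$, integration over the tilting parameter gives $\mathbb Ee^{-u\|Z\|^2/2}\le e^{-M^2u\tau_u^2/2}$ under the original posterior. The second claim follows from Markov's inequality and the identity
$$\mathbb E\,e^{-tM^2S(y^{rep})/2}=(1+t)^{-M^2/2}\,\mathbb E\,e^{-u\|Z\|^2/2}.\qquad∎$$

The experiment of Pereyra (2016) has $N=64$, $r=2$, $\sigma^2=0.01$ and $\alpha=1.15/\sigma^2$, so $b=11.5$. Let $P$ and $Q$ remove the column and row spaces of the checkerboard. Then $M=62$ and $M^2S(y)\sim\chi^2_{3844}$, so $S(y)\le1.06$ with probability above 0.99.

Here $\tau_0>1/2$, so the replicas have on average at least 25% more noise variance than the data. Taking $t=1/8$ gives $\tau_u>0.496$. Whenever $S(y)\le1.06$, the p-value of $S$ is then at most $e^{-24}<10^{-10}$. The replicas reproduce the visible structure of the image, as reported, but this simple statistic separates them from the observation.

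## 5 Conclusion

This paper determined how well invariant log-concave priors, and their mixtures, can fit a noisy low-rank matrix. All of them obey the same trade-off: reducing the residual energy of posterior draws to $\pi^2N^3/(6b^2)$ requires shrinking strong leading singular values by $b$ on average. The nuclear-norm prior meets this bound, which gives a Bayesian counterpart to its optimality as a convex relaxation. Its best threshold depends on the task. In units of $\sigma$, the customary threshold for point estimation has order $N^{1/2}$, whereas the optimal order is $N^{2/3}r^{-1/6}$ for predictive fit and $N^{3/4}r^{-1/4}$ for posterior concentration.

The results concern square matrices and a known noise variance, as in the original experiment. Knowledge of the variance matters, since a model that understates it can hide part of the excess residual. We have not determined the sharp constant in Theorem 3.3, whose proof may also require a very large signal. Extensions to rectangular matrices and to matrix completion remain open.
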